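\documentclass[10pt, onecolumn, a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\rea{\mathbb{R}}
\def\com{\mathbb{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{The error bound for extended balancing of continuous LTI systems: a triangular factorization approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we give a short proof of the error bound of Borja, Scherpen, and Fujimoto for extended balanced truncation of continuous-time linear time-invariant systems. A single LU factorization of $sI-A$ splits the error into rank-one terms, and the two inequalities that define the extended Gramians bound each term directly. No storage function, auxiliary system, or induction on the order is needed. The original result requires the two positive scalar parameters of the Gramians to satisfy $\alpha=\beta$. The same proof gives the bound for all $\alpha\leq\beta$, and for $\alpha>\beta$ it gives the bound multiplied by $\sqrt{\alpha/\beta}$, a factor that cannot be improved in general.
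\end{abstract}

\noindent{\bf Keywords:} model reduction, extended Gramians, error bound, LU factorization.

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:int}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

Balanced truncation \cite{MOORE} reduces a stable linear system by discarding states in coordinates where its two Gramians are equal and diagonal. Much of its appeal comes from the theorem of Enns \cite{ENNS} and Glover \cite{GLO}, which says that the error is at most twice the sum of the discarded diagonal entries. The theorem survives when the Lyapunov equations are relaxed to inequalities, that is, for generalized Gramians \cite{HP90,ZDG96}. It has been proved in the frequency domain, see \cite[Chapter 7]{ZDG96}, and in the time domain, see for instance \cite{RED}.

Extended Gramians relax the problem further by adding free matrices to the inequalities. They were introduced by Sandberg \cite{SAND10} in discrete time, and by Scherpen and Fujimoto \cite{SF18} in continuous time. Borja, Scherpen, and Fujimoto \cite{BSF} used this freedom to preserve port-Hamiltonian (PH) structure, and proved the corresponding error bound \cite[Theorem 3]{BSF}.\footnote{Statement numbers and comparisons refer to the arXiv version of \cite{BSF}.} Theirs is the only proof of that theorem known to us, and it rests on dissipativity. It introduces an auxiliary system with an artificial input, builds a storage function from the sum and the difference of two trajectories, and tunes the artificial input so that two cross terms cancel. This removes one state. The step is then iterated, for which the intermediate models must again satisfy the defining inequalities. The cancellation requires the two scalar parameters of the Gramians, $\alpha$ and $\beta$, to be equal.

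Here we replace this construction with a matrix computation at one fixed complex frequency $s$. The contributions of this note are the following:
\begin{itemize}
\item We prove \cite[Theorem 3]{BSF} in full from two ingredients: one substitution in each defining inequality, and one LU factorization of $sI-A$. The inequalities are applied to the full-order system only.
\item At no extra cost, the proof covers arbitrary $\alpha,\beta>0$, with the bound multiplied by $\max\{1,\sqrt{\alpha/\beta}\}$. An example shows that the resulting bound can be attained whenever $\alpha\geq\beta$.
\end{itemize}

Two earlier ideas are close to ours. For standard Gramians, Enns \cite{ENNS} expresses the error of one truncation step through a Schur complement of $sI-A$, and estimates its factors with the Lyapunov equations; see also \cite[Theorem 7.3]{ZDG96}. Our rank-one terms are these one-step errors, obtained all at once from the triangular factors. Moreover, the two quadratic forms in the proof of Proposition \ref{prop:est} are those expanded along trajectories in \cite[Proposition 1]{BSF}. What we add is the choice of vectors that turns them into two separate estimates, free of the matrices $Q$ and $P$, to which the factorization applies.

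The note is organized as follows. Section \ref{sec:pre} sets up the problem, and Section \ref{sec:eb} contains the whole proof. The example is given in Section \ref{sec:ex}, and Section \ref{sec:cr} closes with some remarks.

{\bf Notation:} System matrices and Gramians are real. We write $M^{*}$ for the conjugate transpose of $M$, and $M^{-*}:=(M^{-1})^{*}$. The leading $k\times k$ block of a square matrix $M$ is $M_{k}$, and its $j$th diagonal entry is $M_{jj}$. For symmetric $M$, $M\geq0$ means positive semi-definite. The $j$th unit vector is $e_{j}$, the Euclidean norm is $\lvert\cdot\rvert$, and the spectral norm is $\lVert\cdot\rVert$. Throughout, $\Lambda=\diag\{\sigma_{1},\dots,\sigma_{n}\}$ with every $\sigma_{j}>0$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\label{sec:pre}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

We study the system
\begin{equation}
\varSigma:\left\lbrace\begin{array}{rcl}\dot x&=&Ax+Bu\\ y&=&Cx,\end{array}\right.\label{sys}
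\end{equation}
with $x\in\rea^{n}$, $u\in\rea^{m}$, $y\in\rea^{q}$, and transfer function $G(s)=C(sI-A)^{-1}B$.

\subsection{Extended Gramians}

Let $Q,P\geq0$ and $\alpha,\beta>0$. Following \cite{BSF}, the triplet $(Q,S,\alpha)$ is an \textit{extended observability Gramian} if it solves the linear matrix inequality (LMI)
\begin{equation}
\begin{bmatrix}
-QA-A^{\top}Q-C^{\top}C & Q-(\alpha I+A)^{\top}S\\
Q-S^{\top}(\alpha I+A) & S+S^{\top}
\end{bmatrix}\geq0,\label{LMIo}
\end{equation}
and $(P,T,\beta)$ is an \textit{extended inverse controllability Gramian} if
\begin{equation}
\begin{bmatrix}
-PA-A^{\top}P & -P+(\beta I+A)^{\top}T & -2PB\\
-P+T^{\top}(\beta I+A) & T+T^{\top} & 2T^{\top}B\\
-2B^{\top}P & 2B^{\top}T & 4I
\end{bmatrix}\geq0.\label{LMIc}
\end{equation}

\subsection{Extended balanced truncation}

As in \cite[Theorem 3]{BSF}, the system is given in balanced coordinates.

\begin{assumption}\label{A1}
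The LMIs \eqref{LMIo} and \eqref{LMIc} hold with $S=T^{-1}=\Lambda$, for some symmetric $Q,P\geq0$ and some $\alpha,\beta>0$.
\end{assumption}

Fix $k<n$. The truncated system $\widehat\varSigma$ has the realization $(A_{k},\widehat B,\widehat C)$, where $\widehat B$ consists of the first $k$ rows of $B$ and $\widehat C$ of the first $k$ columns of $C$. Hence, the transfer function of the error is
\begin{equation}
E(s):=G(s)-\widehat C(sI-A_{k})^{-1}\widehat B
=C\left((sI-A)^{-1}-\begin{bmatrix}(sI-A_{k})^{-1}&0\\0&0\end{bmatrix}\right)B.\label{err}
\end{equation}
We denote by $\lVert\varSigma-\widehat\varSigma\rVert_{\infty}$ the $\mathcal L_{2}$ gain from $u$ to the output error, with both systems starting at rest. If $E$ has no poles in $\re s\geq0$, this gain equals $\sup_{\re s\geq0}\lVert E(s)\rVert$, see \cite[Chapter 4]{ZDG96}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The error bound}
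\label{sec:eb}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

The following proposition contains everything that we need from the LMIs.

\begin{proposition}\label{prop:est}
Let Assumption \ref{A1} hold, let $\re s\geq0$, and set $N:=sI-A$. Then, for all $v,w\in\com^{n}$,
\begin{equation}
\lvert Cv\rvert^{2}\leq2\lvert s+\alpha\rvert\,\lvert v^{*}\Lambda Nv\rvert,
\qquad
\lvert B^{\top}w\rvert^{2}\leq\frac{2}{\lvert s+\beta\rvert}\,\lvert w^{*}N\Lambda w\rvert.\label{est}
\end{equation}
\end{proposition}

\begin{proof}
Evaluating \eqref{LMIo} at a complex vector $(x,\xi)$, and \eqref{LMIc} at $(x,\xi,u)$, gives
\begin{align}
\lvert Cx\rvert^{2}+2\re(x^{*}Q\eta)&\leq-2\re\left[(\alpha x+\eta)^{*}\Lambda\xi\right],
&&\text{where }\eta=Ax-\xi,\label{fo}\\
2\re(x^{*}P\eta)&\leq4\lvert u\rvert^{2}+2\re\left[(\beta x+\eta)^{*}\Lambda^{-1}\xi\right],
&&\text{where }\eta=Ax+\xi+2Bu.\label{fc}
\end{align}
In each line we choose $\xi$ so that $\eta=sx$. The terms in $Q$ and $P$ are then nonnegative and can be dropped.

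In \eqref{fo}, take $x=v$ and $\xi=-Nv$. This gives $\lvert Cv\rvert^{2}\leq2\re[(\bar s+\alpha)v^{*}\Lambda Nv]$, and hence the first estimate.

In \eqref{fc}, take $x=\Lambda w$, $u=\frac12(s+\beta)B^{\top}w$, and $\xi=N\Lambda w-2Bu$. Since $(\bar s+\beta)w^{*}B=2u^{*}$, this gives
\[
0\leq4\lvert u\rvert^{2}+2\re\left[(\bar s+\beta)w^{*}N\Lambda w\right]-8\lvert u\rvert^{2}.
\]
The second estimate follows from $4\lvert u\rvert^{2}=\lvert s+\beta\rvert^{2}\lvert B^{\top}w\rvert^{2}$.
\end{proof}

The vectors to which we apply \eqref{est} come from Gaussian elimination.

\begin{lemma}\label{lem:LU}
Let $N\in\com^{n\times n}$ have invertible leading blocks $N_{1},\dots,N_{n}$. Then there are vectors $v_{j},w_{j}\in\com^{n}$ such that, for all $r,j\in\{1,\dots,n\}$,
\begin{equation}
\sum_{i=1}^{r}v_{i}w_{i}^{*}=\begin{bmatrix}N_{r}^{-1}&0\\0&0\end{bmatrix},
\qquad
\lvert v_{j}^{*}\Lambda Nv_{j}\rvert\,\lvert w_{j}^{*}N\Lambda w_{j}\rvert=\sigma_{j}^{2}.\label{LU}
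\end{equation}
\end{lemma}

\begin{proof}
Gaussian elimination without pivoting gives $N=LU$, with $L$ lower triangular, $U$ upper triangular, and both invertible \cite[Section 3.5]{HORN}. Set $v_{j}:=U^{-1}e_{j}$ and $w_{j}:=L^{-*}e_{j}$. By triangularity, $N_{r}=L_{r}U_{r}$, and the first $r$ columns of $U^{-1}$ and $L^{-*}$ are the columns of $U_{r}^{-1}$ and $L_{r}^{-*}$ padded with zeros. This is the first identity.

Next, $U^{-*}\Lambda L$ is a product of lower triangular matrices, and $U\Lambda L^{-*}$ is a product of upper triangular ones. Thus,
\[
v_{j}^{*}\Lambda Nv_{j}=(U^{-*}\Lambda L)_{jj}=\sigma_{j}\,L_{jj}/\overline{U_{jj}},
\qquad
w_{j}^{*}N\Lambda w_{j}=(U\Lambda L^{-*})_{jj}=\sigma_{j}\,U_{jj}/\overline{L_{jj}}.
\]
Multiplying the moduli gives the second identity.
\end{proof}

We can now prove the main result. The case $\alpha=\beta$ of \eqref{eb} is \cite[Theorem 3]{BSF}.

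\begin{theorem}\label{th:main}
Under Assumption \ref{A1}, the error $E$ has no poles in $\re s\geq0$, and on that half-plane
\begin{equation}
\lVert E(s)\rVert\leq2\left\lvert\frac{s+\alpha}{s+\beta}\right\rvert^{1/2}\sum_{j=k+1}^{n}\sigma_{j}.\label{pw}
\end{equation}
Consequently,
\begin{equation}
\lVert\varSigma-\widehat\varSigma\rVert_{\infty}\leq2\max\left\{1,\sqrt{\alpha/\beta}\right\}\sum_{j=k+1}^{n}\sigma_{j}.\label{eb}
\end{equation}
\end{theorem}

\begin{proof}
Let $\re s\geq0$, with $s$ not an eigenvalue of any of $A_{1},\dots,A_{n}$, and apply Lemma \ref{lem:LU} to $N=sI-A$. By \eqref{err} and the first identity in \eqref{LU}, for $r=n$ and $r=k$,
\begin{equation}
E(s)=\sum_{j=k+1}^{n}(Cv_{j})(B^{\top}w_{j})^{*}.\label{rank1}
\end{equation}
By \eqref{est} and the second identity in \eqref{LU}, the $j$th term has norm
\[
\lvert Cv_{j}\rvert\,\lvert B^{\top}w_{j}\rvert\leq2\left\lvert\frac{s+\alpha}{s+\beta}\right\rvert^{1/2}\sigma_{j}.
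\]
Summing gives \eqref{pw} at all but finitely many points of the closed half-plane. There we also have $\lvert s+\alpha\rvert\leq\max\{1,\alpha/\beta\}\lvert s+\beta\rvert$. Hence, the rational matrix $E$ is bounded near the excluded points, so they are not poles, and \eqref{pw} holds at them by continuity. Taking the supremum over $s$ gives \eqref{eb}.
\end{proof}

\begin{remark}
The proof does not use any ordering of the $\sigma_{j}$, minimality, or stability of $\varSigma$ or of its truncations. Since the terms in \eqref{rank1} have rank at most one, \eqref{pw} holds even for the sum of the singular values of $E(s)$.
\end{remark}

\begin{remark}
For generalized Gramians, that is, when $\Lambda A+A^{\top}\Lambda+C^{\top}C\leq0$ and $A\Lambda+\Lambda A^{\top}+BB^{\top}\leq0$, the estimates $\lvert Cv\rvert^{2}\leq2\lvert v^{*}\Lambda Nv\rvert$ and $\lvert B^{\top}w\rvert^{2}\leq2\lvert w^{*}N\Lambda w\rvert$ are immediate for $\re s\geq0$. Lemma \ref{lem:LU} then also gives the classical bound, in the form that counts repeated $\sigma_{j}$ with multiplicity.
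\end{remark}

\begin{remark}
The PH constructions in \cite[Propositions 5 and 6]{BSF} fix one of $\alpha,\beta$ and then take the other large enough, so the two need not coincide. Theorem \ref{th:main} bounds the error of the resulting reduced models in either case.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example}
\label{sec:ex}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

We show that the factor $\sqrt{\alpha/\beta}$ in \eqref{eb} is necessary. Given $\alpha,\beta>0$ and $\Lambda$, choose $0<a<\beta$ and set
\[
A=-aI,\quad B=\sqrt{2a/\beta}\,\Lambda^{1/2},\quad C=\sqrt{2a\alpha}\,\Lambda^{1/2},\quad Q=(\alpha+a)\Lambda,\quad P=(\beta-a)\Lambda^{-1}.
\]
With $S=T^{-1}=\Lambda$, the matrices in \eqref{LMIo} and \eqref{LMIc} become
\[
2\begin{bmatrix}a^{2}\Lambda&a\Lambda\\a\Lambda&\Lambda\end{bmatrix},
\qquad
\begin{bmatrix}2aP&0&-2PB\\0&2\Lambda^{-1}&2\Lambda^{-1}B\\-2B^{\top}P&2B^{\top}\Lambda^{-1}&4I\end{bmatrix}.
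\]
The first is positive semi-definite. So is the second, because the Schur complement of its positive definite block $\diag\{2aP,2\Lambda^{-1}\}$ is $4I-(2\beta/a)B^{\top}\Lambda^{-1}B=0$. Thus, Assumption \ref{A1} holds. For $k=n-1$,
\[
E(s)=\frac{2a\sqrt{\alpha/\beta}\,\sigma_{n}}{s+a}\,e_{n}e_{n}^{\top},
\qquad
\lVert\varSigma-\widehat\varSigma\rVert_{\infty}=2\sqrt{\alpha/\beta}\,\sigma_{n}.
\]
Therefore, \eqref{pw} is an equality at $s=0$, and \eqref{eb} is an equality whenever $\alpha\geq\beta$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}
\label{sec:cr}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

We have derived the error bound for extended balanced truncation from the diagonal entries of two triangular matrices. In this derivation, the extended LMIs differ from the Lyapunov inequalities only by the scalar factors $\lvert s+\alpha\rvert$ and $\lvert s+\beta\rvert^{-1}$. These cancel when $\alpha=\beta$, which explains that hypothesis, and otherwise they remain as a frequency weight in the bound.

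\begin{thebibliography}{99}

\bibitem{BSF}
P.~Borja, J.~M.~A. Scherpen, and K.~Fujimoto.
Extended balancing of continuous LTI systems: a structure-preserving approach.
arXiv:2001.00651, 2020. Journal version: {\em IEEE Transactions on Automatic Control}, 68(1):257--271, 2023.

\bibitem{ENNS}
D.~F. Enns.
Model reduction with balanced realizations: an error bound and a frequency weighted generalization.
In {\em Proceedings of the 23rd IEEE Conference on Decision and Control}, pages 127--132, 1984.

\bibitem{GLO}
K.~Glover.
All optimal Hankel-norm approximations of linear multivariable systems and their $L^{\infty}$-error bounds.
{\em International Journal of Control}, 39(6):1115--1193, 1984.

\bibitem{HP90}
D.~Hinrichsen and A.~J. Pritchard.
An improved error estimate for reduced-order models of discrete-time systems.
{\em IEEE Transactions on Automatic Control}, 35(3):317--320, 1990.

\bibitem{HORN}
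R.~A. Horn and C.~R. Johnson.
{\em Matrix Analysis}.
Cambridge University Press, second edition, 2013.

\bibitem{MOORE}
B.~C. Moore.
Principal component analysis in linear systems: controllability, observability, and model reduction.
{\em IEEE Transactions on Automatic Control}, 26(1):17--32, 1981.

\bibitem{RED}
M.~Redmann.
An $L^{2}_{T}$-error bound for time-limited balanced truncation.
{\em Systems \& Control Letters}, 136, 2020.

\bibitem{SAND10}
H.~Sandberg.
An extension to balanced truncation with application to structured model reduction.
{\em IEEE Transactions on Automatic Control}, 55(4):1038--1043, 2010.

\bibitem{SF18}
J.~M.~A. Scherpen and K.~Fujimoto.
Extended balanced truncation for continuous time LTI systems.
In {\em Proceedings of the European Control Conference}, 2018.

\bibitem{ZDG96}
K.~Zhou, J.~C. Doyle, and K.~Glover.
{\em Robust and Optimal Control}.
Prentice Hall, 1996.

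\end{thebibliography}

\end{document}
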